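\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Lg}{\mathscr{L}}
\newcommand{\Rt}{\mathcal{R}}
\newcommand{\re}{\boldsymbol{\rho}_e}
\newcommand{\rg}{\boldsymbol{\rho}_g}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\hd}{\hat{\mathsf{d}}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\br}{\mathbf{r}}

\title{\bf On the mean convergence rate of robust stabilizing feedbacks for quantum spin-$\frac12$ systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a continuously measured spin-$\frac12$ system whose feedback is computed from a filter with a wrong initial state and wrong parameters. Liang, Amini and Mason obtained almost sure exponential stabilization when the estimated and actual detection rates satisfy $\hat\eta\hat M<4\eta M$, and proposed a heuristic rate for the mean. For the same feedbacks, any parameter mismatch and any initial estimate other than the target, we prove exponential convergence \emph{in mean}, with bounds valid at all times. We express the decay rate of every positive moment of the Bures distance through a single constant, the decay rate of the probability of being away from the target. The heuristic rate turns out to be false for weak feedback. If $\hat\eta<1$, we also characterize stability in mean among the $\mathcal C^1$ feedbacks that vanish at the target and not at the opposite eigenstate. Finally, for any compact set of actual parameters and any $\varepsilon>0$, a suitable filter and a piecewise linear feedback of large gain make the mean distance at most $6e^{-(\eta M/2-\varepsilon)t}$. From a mixed initial state, no bounded control exceeds the rate $\eta M/2$, even with full knowledge of the model.
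\end{abstract}

\section{Introduction}

Quantum filtering theory assigns to a continuously measured system a conditional state, which solves a stochastic master equation driven by the measurement record~\cite{belavkin,bouten}. A Hamiltonian that depends on this state can steer a spin to a chosen eigenstate of the measured observable~\cite{vhsm,mvh}, and the convergence can be made almost surely exponential~\cite{lam18}. In an experiment, however, the controller has only an estimated state, computed from a guess of the initial state and of the parameters.

Liang, Amini and Mason~\cite{lam20} treated this situation for spin-$\frac12$ systems. Let $\eta$ be the detector efficiency, $M$ the measurement strength, and $\hat\eta,\hat M$ their estimates, and put
\[
a:=\sqrt{\eta M},\qquad b:=\sqrt{\hat\eta\hat M}.
\]
Their feedbacks are $\mathcal C^1$ off the target, nonzero at the opposite eigenstate, and bounded by a multiple of the estimated infidelity raised to a power larger than $\frac12$. Their main result~\cite[Theorem~3]{lam20} is that, if $b<2a$, the actual and estimated states converge to the target with sample Lyapunov exponent at most $-ab-\frac12\min\{a^2-b^2,0\}$. It has been extended to $N$-level spins~\cite{lam21}, to more general and perturbed models~\cite{la,lot} and to reduced filters~\cite{ld}; see the review~\cite{review}.

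These feedback theorems describe almost every trajectory after a random time. They give no rate for the expected error, or for the probability that the preparation has failed at a given time. For the mean distance, \cite[Section~V]{lam20} proposes on heuristic grounds an exponent at most $\nu_{\rm av}=-ab+b^2/2$. Exponential bounds in mean are known when the filter is exact. Cardona, Sarlette and Rouchon obtained the rate $\eta M/8$ for a qubit by feeding back the measured current~\cite{csr18}, and treated higher dimensions with noise-assisted feedback~\cite{csr20}. For purification, where no target is prescribed, Liu, Wang, Li and Ma~\cite{liu} found the optimal decay rates of the moments of the impurity. We know of no exponential bound in mean for the mismatched loop of~\cite{lam20}.

In this paper, we strengthen \cite[Theorem~3]{lam20} from almost sure convergence to convergence of moments. We assume throughout that the filter does not start exactly at the target, which is necessary. Theorem~\ref{thm:mean} gives exponential stability in mean, and an exponential tail for the settling time, for all the feedbacks of~\cite{lam20} and all $a,b>0$. The almost sure statement follows as a by-product. When $\hat\eta<1$, the feedback may also have a linear part, and the theorem gives a necessary and sufficient spectral condition on it. For the feedbacks of~\cite{lam20}, and more generally when the linear part creates no unstable mode, Theorem~\ref{thm:moments} shows that the $p$-th moment of the distance decays at the rate
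\[
\min\big\{\Lambda,\ \phi\big(p\,(a\wedge b)\big)\big\}.
\]
Here $\phi$ is the explicit function~\eqref{eq:psi}, and $\Lambda\in(0,a^2/2]$ is the decay rate of the failure probability. We have no closed formula for $\Lambda$, but both ends of this interval are approached. Weak feedback makes $\Lambda$ arbitrarily small, which refutes the heuristic bound (Proposition~\ref{prop:weak}). In the other direction, Theorem~\ref{thm:design} uses a particular filter and a feedback of large gain to reach the mean rate $a^2/2-\varepsilon$, uniformly over a compact set of unknown parameters. For mixed initial states, this is within $\varepsilon$ of what any bounded control can do.

The main new tools are the Lyapunov function of Lemma~\ref{lem:V}, which handles the target and the spurious equilibrium at once, and its rotation invariant version in Lemma~\ref{lem:global}. The overall scheme, reachability plus local contraction, is that of~\cite{lam18,lam20}. Moment exponents and small powers as Lyapunov functions are classical~\cite{arnold,khas}, as are return-time arguments~\cite{mt}. The linear term of our feedback comes from~\cite{vhsm,mvh}, and keeping a state on the measurement axis is a known purification strategy~\cite{wr}. The function $p\mapsto\phi(pa)$ and the lower bound~\eqref{eq:limit} appear in~\cite{liu}.

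\paragraph{Notations.}
We write $a\wedge b=\min\{a,b\}$ and $z^-=\max\{-z,0\}$. The standard basis vectors are $e_i$, and $I$ is the identity matrix. The letter $C$ denotes positive constants that may change from line to line, and $f\asymp g$ means $C^{-1}g\le f\le Cg$. For $\zeta\ge0$ we set
\begin{equation}\label{eq:psi}
\psi(\zeta):=a\zeta-\tfrac12\zeta^2,\qquad \phi(\zeta):=\psi(\zeta\wedge a).
\end{equation}
Thus $\phi$ is nondecreasing, its maximum is $a^2/2$, and $\nu_{\rm av}=-\psi(b)$.

\section{System description}

Let $\mathcal S_2$ be the set of $2\times2$ density matrices. We identify $\rho=\frac12(I+x\sigma_x+y\sigma_y+z\sigma_z)$ with its Bloch vector $\br=(x,y,z)$, $|\br|\le1$. As in the computations of~\cite{lam20}, the target $\re$ is the pole $z=1$, and $\rg$ is the pole $z=-1$. The actual state and the record $Y$, with $Y_0=0$, satisfy
\begin{equation}\label{eq:ito}
\begin{aligned}
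d\br&=\big(-\omega y-\tfrac M2x+uz,\ \omega x-\tfrac M2y,\ -ux\big)dt+a(e_3-z\br)(dY-az\,dt),\\
dY&=dW+az\,dt,
\end{aligned}
\end{equation}
where $W$ is a standard Wiener process, $\omega\ge0$, $\eta\in(0,1]$ and $M>0$. The estimated state $\hat\rho$ solves the first equation with the same $u$ and $Y$, with parameters $\hat\omega\geq0$, $\hat\eta\in(0,1]$, $\hat M>0$, and with $b$ in place of $a$. The feedback is $u=u(\hat\rho)$. A hat always marks the quantity associated with the filter. We put
\[
X_t:=(\rho_t,\hat\rho_t),\qquad \mathcal E:=\mathcal S_2\times(\mathcal S_2\setminus\{\re\}).
\]

With $\gamma:=(1-\eta)M/2$, the Stratonovich form of~\eqref{eq:ito} is
\begin{equation}\label{eq:strat}
d\br=(-\omega y-\gamma x+uz,\ \omega x-\gamma y,\ -ux)\,dt+a(e_3-z\br)\circ dY .
\end{equation}
The infidelity $q:=(1-z)/2$ and the quantity $\Delta:=1-|\br|^2=4\det\rho$ obey
\begin{equation}\label{eq:q}
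dq=\tfrac12ux\,dt-2aq(1-q)\,dW,\qquad
d\Delta=2\gamma(x^2+y^2)\,dt-2az\Delta\circ dY .
\end{equation}
The second equation and its analogue for the filter show that $\mathcal S_2$ and its interior are invariant.

For $z>-1$ we use the coordinates
\[
s:=\sqrt{\frac{1-z}{1+z}},\qquad w:=\frac{(x,y)}{1+z},\qquad |w|\le s,
\]
and we put $s=\infty$ at $\rg$. In these coordinates the record acts by scaling. Indeed, \eqref{eq:strat} gives
\begin{equation}\label{eq:ws}
\begin{aligned}
e^{-aY}\frac{d}{dt}\big(e^{aY}w\big)&=\begin{bmatrix}-\gamma&-\omega\\ \omega&-\gamma\end{bmatrix}w+u\Big(\frac{1-s^2}{2}e_1+w_1w\Big),\\
e^{-2aY}\frac{d}{dt}\big(e^{2aY}s^2\big)&=u(1+s^2)w_1,
\end{aligned}
\end{equation}
and likewise for the filter. Differentiating $(e^{2aY}s^2+\varepsilon)^{1/2}$ and letting $\varepsilon\to0$, we get
\begin{equation}\label{eq:s}
\big|e^{aY_t}s_t-e^{aY_{t_0}}s_{t_0}\big|\le\int_{t_0}^te^{aY_{t'}}|u_{t'}|\,dt'
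\qquad\text{if $s\le1$ on $[t_0,t]$.}
\end{equation}

\section{Basic stochastic tools}

We denote by $\Lg$ the infinitesimal generator of $X_t$. The Bures distance from $\rho$ to the target is $\dd=(2-2\sqrt{1-q})^{1/2}$, so that $q\le\dd^2\le2q$. The distance used in~\cite{lam20} is $\bd:=\dd+\hd$.

If $\hat\rho_0=\re$ and $u(\re)=0$, the filter stays at $\re$, the control vanishes, and $\rho_t$ tends to $\rg$ with probability $q_0$. Such initial conditions must therefore be excluded, also in \cite[Theorem~3]{lam20}, and a bound in mean has to deteriorate near them. For $\kappa\in(0,1)$ we use the weight
\[
V_\kappa:=\hd^{\,\kappa}+\dd^2\,\hd^{-\kappa}\qquad\text{on }\mathcal E .
\]
Since $V_\kappa\ge\max\{\hd^{\,\kappa},2\dd\}$, we have $\bd\le CV_\kappa$.

\begin{definition}
The target is \emph{exponentially stable in mean} if there are $\kappa\in(0,1)$ and $C,\lambda>0$ such that
\begin{equation}\label{eq:mean}
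\E V_\kappa(X_t)\le Ce^{-\lambda t}V_\kappa(X_0)\qquad\text{for all }X_0\in\mathcal E,\ t\ge0 .
\end{equation}
\end{definition}

\begin{definition}
The \emph{decay rate} of a function $f\ge0$ is $\Rt[f]:=-\limsup_{t\to\infty}t^{-1}\log f(t)$. For a given $X_0\in\mathcal E$ and $p>0$, we set
\[
\Gamma(p):=\Rt\big[\E\,\bd_t^{\,p}\big],\qquad
\Lambda:=\inf_{\delta>0}\Rt\big[\Pb(\bd_t\ge\delta)\big].
\]
\end{definition}
Since $\bd$ is bounded, $\Gamma$ is nondecreasing. By Markov's inequality, $\Gamma(p)\le\Lambda$.

We use two classical facts. The first is the representation of Doss and Sussmann~\cite{doss,suss}. Write the coupled system as $dX=F(X)dt+G(X)\circ dY$, with $F$ locally Lipschitz on $\mathcal E$. Let $\Phi_L$, $L\in\mathbb R$, be the flow of the smooth field $G$; it multiplies $s$ by $e^{-aL}$ and $\hat s$ by $e^{-bL}$. As long as the solution stays in $\mathcal E$,
\begin{equation}\label{eq:doss}
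X_t=\Phi_{Y_t}(\tilde X_t),\qquad
\frac{d}{dt}\tilde X_t=\big[\mathrm D\Phi_{Y_t}(\tilde X_t)\big]^{-1}F\big(\Phi_{Y_t}(\tilde X_t)\big).
\end{equation}
This defines $X$ for every continuous record $Y$. The solution depends continuously on $(X_0,Y)$, for uniform convergence on compact intervals, and it satisfies~\eqref{eq:ws}.

The second is Girsanov's theorem. Let $\Q_v$ be the law under which $B_t:=Y_t-vt$ is a Wiener process. The law of the record on $[0,t]$ has density
\begin{equation}\label{eq:girs}
Z_t=\exp\Big(\int_0^t(az-v)\,dB-\frac12\int_0^t(az-v)^2dt'\Big)
\end{equation}
with respect to $\Q_v$. For $v=0$ we have $\E Z_1^{-2}\le e^{a^2}$. By the Cauchy--Schwarz inequality, every measurable set $\mathcal N$ of records on $[0,1]$ then satisfies
\begin{equation}\label{eq:tube}
\Pb(Y\in\mathcal N)\ge e^{-a^2}\Q_0(\mathcal N)^2 .
\end{equation}

We end this section with an elementary alternative.

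\begin{lemma}\label{lem:ode}
Let $f>0$ be locally absolutely continuous on $[0,\infty)$, with $|f'+cf|\le\varepsilon f+Ce^{-\ell t}$ almost everywhere. Then $\Rt[f]\ge\ell$ or $|\Rt[f]-c|\le\varepsilon$.
\end{lemma}
\begin{proof}
Gronwall's inequality gives $\Rt[f]\ge\min\{c-\varepsilon,\ell\}$. It remains to exclude $c+\varepsilon<\Rt[f]<\ell$. In that case $e^{(c+\varepsilon)t}f(t)$ tends to $0$, and its derivative is at least $-Ce^{-(\ell-c-\varepsilon)t}$. Integration over $[t,\infty)$ gives $f(t)\le Ce^{-\ell t}$, a contradiction.
\end{proof}

\section{Feedback stabilization in mean of quantum spin-$\frac12$ systems}

We work under the following hypothesis.
\begin{itemize}
\item[\textbf{H}:] The feedback $u$ is continuous on $\mathcal S_2$, locally Lipschitz on $\mathcal S_2\setminus\{\re\}$, and $u(\rg)\ne0$. For some $k=(k_1,k_2)\in\mathbb R^2$,
\[
u(\hat\rho)=k_1\hat x+k_2\hat y+o\big(\sqrt{1-\hat z}\big)\qquad\text{as }\hat\rho\to\re .
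\]
If $\hat\eta=1$, then $k=0$.
\end{itemize}
In particular $|u|\le C\hd$. We define
\[
A:=\begin{bmatrix}k_1-\hat\gamma&k_2-\hat\omega\\ \hat\omega&-\hat\gamma\end{bmatrix},\qquad
\mu:=\max\big\{0,\ \max\operatorname{Re}\operatorname{spec}A\big\}.
\]
The feedbacks of~\cite[Theorem~3]{lam20} satisfy \textbf{H} with $k=0$, and hence $\mu=0$. If $\hat\eta<1$, then \textbf{H} also holds for every $u\in\mathcal C^1(\mathcal S_2)$ with $u(\re)=0\ne u(\rg)$.

\subsection{Exponential stability in mean}

We first describe the filter near the target.

\begin{lemma}\label{lem:N}
Assume \textbf{H} and let $\varepsilon>0$. There are $\delta\in(0,1)$ and a smooth function $N\asymp\hd$ on $\mathcal S_2\setminus\{\re\}$ such that
\begin{equation}\label{eq:N}
\frac{d}{dt}\big(\log N+bY\big)=\beta(\hat\rho),\qquad|\beta|\le\mu+\varepsilon,\qquad\text{on }\{0<\hat s\le\delta\}.
\end{equation}
\end{lemma}
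\begin{proof}
By \textbf{H}, $u=2k\cdot\hat w+o(\hat s)$. For the filter, the right-hand sides of~\eqref{eq:ws} are therefore $A\hat w+o(\hat s)$ and $2(k\cdot\hat w)\hat w_1+o(\hat s^2)$. Given a positive definite matrix $P$, put
\[
N^2:=\hat s^2-|\hat w|^2+\hat w^TP\hat w\qquad\text{on }\{0<\hat s\le1\},
\]
and extend $N$ to a smooth positive function on $\mathcal S_2\setminus\{\re\}$. Since $|\hat w|\le\hat s$, we have $N\asymp\hd$. Moreover,
\[
e^{-2bY}\frac{d}{dt}\big(e^{2bY}N^2\big)=\hat w^T\big(A^TP+PA+2\hat\gamma I\big)\hat w+o(\hat s^2).
\]
If $\hat\gamma=0$, then $k=0$ and $A$ is antisymmetric, so the quadratic form vanishes for $P=I$. If $\hat\gamma>0$, take $\nu=\mu+\varepsilon/2$ and $P=2\hat\gamma\int_0^\infty e^{-2\nu t}e^{A^Tt}e^{At}dt$. The quadratic form then equals $2\nu\,\hat w^TP\hat w\in[0,2\nu N^2]$. In both cases \eqref{eq:N} holds for small $\delta$.
\end{proof}

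By~\eqref{eq:N}, no continuous record brings the filter to $\re$ in finite time. Hence the coupled system has a unique global solution in $\mathcal E$, which is a strong Markov process. The It\^o coefficients of $N$ are $O(N)$ on $\mathcal E$, and for every real $p$,
\begin{equation}\label{eq:Np}
dN^p=\big(p\beta-pabz+\tfrac12p^2b^2\big)N^pdt-pbN^pdW\qquad\text{on }\{\hat s\le\delta\}.
\end{equation}

Next, we give a reachability property.

\begin{lemma}\label{lem:reach}
Assume \textbf{H}. Let $\mathcal O$ be a relatively open subset of $\mathcal E$ that meets the orbit $\{\Phi_L(X):L\in\mathbb R\}$ of every $X$ with $|z|,|\hat z|<1$. Then, for each $X_0\in\mathcal E$, there is $t_0<1$ with $\Pb(X_{t_0}\in\mathcal O)>0$. For $X_0$ in a compact subset of $\mathcal E$, the probability of entering $\mathcal O$ before time $1$ is bounded away from zero.
\end{lemma}
\begin{proof}
We construct a record that steers $X_0$ into $\mathcal O$ at a time $t_0<1$. By~\eqref{eq:doss}, an increment $L$ of $Y$, made linearly in a short enough time, moves $X$ arbitrarily close to $\Phi_L(X)$. Since $\hat s_0>0$, a large negative increment brings $\hat\rho$ near $\rg$, where $u\ne0$. We then hold $Y$ constant for a short time. While $u\neq0$, we have $\dot x=\pm u\ne0$ whenever $z=\pm1$, and similarly for the filter. The times at which one of the two states is at a pole are thus isolated, and we can stop at a point with $|z|,|\hat z|<1$. A last fast increment leads into $\mathcal O$.

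By continuity, $X_{t_0}\in\mathcal O$ for all initial states near $X_0$ and all records in a uniform neighborhood $\mathcal N$ of this one. Since $\Q_0(\mathcal N)>0$, both claims follow from~\eqref{eq:tube} and a finite covering.
\end{proof}

The following estimate holds whenever the filter is near the target, wherever the actual state is. It covers the attraction of $(\re,\re)$ and the repulsion of $(\rg,\re)$ together.

\begin{lemma}\label{lem:V}
In the setting of Lemma~\ref{lem:N}, let $\kappa\in(0,1)$ and
\[
V:=(1-q)N^\kappa+qN^{-\kappa}.
\]
Then $V\asymp V_\kappa$ on $\mathcal E$, and
$\Lg V\le\big[-\psi(\kappa b)+\kappa(\mu+\varepsilon)+C\hat s^{1-\kappa}\big]V$ on $\{\hat s\le\delta\}$.
\end{lemma}
\begin{proof}
The first claim holds because $q\asymp\dd^2$, $N\asymp\hd$ and $N$ is bounded. We apply It\^o's product rule to~\eqref{eq:q} and~\eqref{eq:Np}. The two covariation terms are $-2\kappa ab\,q(1-q)N^{\pm\kappa}$. Since $z+2q=1$ and $z-2(1-q)=-1$, we obtain
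\begin{equation}\label{eq:LV}
\Lg V=-\psi(\kappa b)V+\kappa\beta\big[(1-q)N^\kappa-qN^{-\kappa}\big]+\tfrac12ux\big(N^{-\kappa}-N^\kappa\big).
\end{equation}
It remains to use $|x|\le2\sqrt{q(1-q)}\le V$ and $|u|\le C\hat s$.
\end{proof}

\begin{theorem}\label{thm:mean}
Assume \textbf{H}. The target is exponentially stable in mean if and only if $\mu<ab$. In that case, for every $0<\kappa<\min\{1,2(ab-\mu)/b^2\}$, there are $C,\lambda>0$ such that \eqref{eq:mean} holds and, for all $X_0\in\mathcal E$, $t\ge0$ and $\varepsilon\in(0,1]$,
\begin{equation}\label{eq:tail}
\E\,\bd_t\le Ce^{-\lambda t}V_\kappa(X_0),\qquad
\Pb\Big(\sup_{t'\ge t}\bd_{t'}\ge\varepsilon\Big)\le\frac C\varepsilon\,e^{-\lambda t}V_\kappa(X_0).
\end{equation}
Moreover, $\limsup_{t\to\infty}t^{-1}\log\bd_t\le-\min\{a^2,ab-\mu\}$ almost surely. In particular, all these conclusions hold for the feedbacks of~\cite{lam20}, whatever the actual and estimated parameters.
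\end{theorem}
\begin{proof}
\emph{Sufficiency.} The choice of $\kappa$ gives $\psi(\kappa b)>\kappa\mu$ and $\kappa b<2a$. Apply Lemma~\ref{lem:V} with a small $\varepsilon$, and then decrease $\delta$. For some $\lambda_0>0$ and the compact set $K:=\{\hat s\ge\delta\}\subset\mathcal E$, we get
\begin{equation}\label{eq:drift}
\Lg V\le-\lambda_0V+C\mathbf 1_K\qquad\text{on }\mathcal E .
\end{equation}
Thus $e^{\lambda_0t}V(X_t)-C\int_0^te^{\lambda_0t'}\mathbf 1_K(X_{t'})dt'$ is a local supermartingale. It is bounded below on bounded intervals, so it is a supermartingale. Put $v_*:=\min_KV>0$ and
\[
\tau_0:=\inf\{t\ge0:X_t\in K\},\qquad\tau_{n+1}:=\inf\{t\ge\tau_n+1:X_t\in K\}.
\]
Optional stopping gives
\begin{equation}\label{eq:return}
\E\big[e^{\lambda_0\tau_0};\,\tau_0<\infty\big]\le V(X_0)/v_*\qquad\text{for all }X_0\in\mathcal E .
\end{equation}

If $|z|,|\hat z|<1$, then $V(\Phi_LX)=O(e^{-\kappa bL}+e^{-(2a-\kappa b)L})$ as $L\to\infty$. Hence Lemma~\ref{lem:reach} applies to $\mathcal O=\{V<v_*/2\}$. By~\eqref{eq:return}, a trajectory that has reached $\mathcal O$ never returns to $K$ with probability at least $\frac12$. Using the strong Markov property, we find $\pi_0\in(0,1)$ and $C_1$ such that, for all $X_0\in K$,
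\[
\Pb(\tau_1<\infty)\le1-\pi_0,\qquad
\E\big[e^{\lambda_0\tau_1};\,\tau_1<\infty\big]\le e^{\lambda_0}\E V(X_1)/v_*\le C_1 .
\]
Choose $\vartheta\in(0,1)$ so small that $\chi:=C_1^\vartheta(1-\pi_0)^{1-\vartheta}<1$, and set $\lambda:=\vartheta\lambda_0$. By H\"older's inequality, $\E[e^{\lambda\tau_1};\tau_1<\infty]\le\chi$ for $X_0\in K$. By induction,
$\E[e^{\lambda\tau_n};\tau_n<\infty]\le\chi^nV(X_0)/v_*$ for all $X_0\in\mathcal E$. A visit to $K$ at a time $t'\ge t$ forces $t-1\le\tau_n<\infty$ for some $n$. Summing over $n$, we get
\begin{equation}\label{eq:last}
\Pb(X_{t'}\in K\text{ for some }t'\ge t)\le Ce^{-\lambda t}V(X_0).
\end{equation}
Together with~\eqref{eq:drift}, this yields
\[
\E V(X_t)\le e^{-\lambda_0t}V(X_0)+C\int_0^te^{-\lambda_0(t-t')}\Pb(X_{t'}\in K)\,dt'\le Ce^{-\lambda t}V(X_0).
\]
This proves~\eqref{eq:mean} and the first bound in~\eqref{eq:tail}. The process $(V(X_{t'}))_{t'\ge t}$, stopped at its first visit to $K$, is a nonnegative supermartingale. Its maximal inequality and~\eqref{eq:last} give the second bound.

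It follows that $\bd_t\to0$, and hence $Y_t/t\to a$, almost surely. Lemma~\ref{lem:N}, with $\varepsilon$ arbitrary, gives $\limsup t^{-1}\log\hat s_t\le\mu-ab$. Then \eqref{eq:s} and $|u|\le C\hat s$ give $\limsup t^{-1}\log s_t\le\max\{-a^2,\mu-ab\}$.

\emph{Necessity.} Suppose that $\mu\ge ab$ and that \eqref{eq:mean} holds. Fix $t$ and a unit vector $e$ with $|e^{At}e|=\|e^{At}\|\ge e^{\mu t}$. Take $\rho_0=\re$ and the pure state $\hat\rho_0$ with $\hat w_0=e/n$. Drive all these solutions by the same $W$, and let $n\to\infty$. Since $|Y_{t'}-W_{t'}|\le at'$, Lemma~\ref{lem:N} gives $\sup_{[0,t]}\hat s=O(1/n)$ almost surely. By~\eqref{eq:ws}, $ne^{bY_t}\hat w_t\to e^{At}e$. As $\hd/\hat s\to1$ at the target,
\[
\liminf_{n\to\infty}\hd_t/\hd_0\ge e^{(\mu-ab)t-bW_t}\geq e^{-bW_t}.
\]
Here $V_\kappa(X_0)=\hd_0^{\,\kappa}$, so Fatou's lemma and~\eqref{eq:mean} give $Ce^{-\lambda t}\ge\E e^{-\kappa bW_t}\ge1$. This is false for large $t$.
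\end{proof}

For $\mu=0$, the almost sure bound equals that of~\cite{lam20} when $b\le a$, and is lower by $(b-a)^2/2$ when $a<b<2a$.

\subsection{Decay rates of the moments}

We now assume $\mu=0$. Lower bounds on the moments come from records that grow more slowly than typical ones.

\begin{lemma}\label{lem:lower}
Assume \textbf{H} and $\mu=0$. For all $X_0\in\mathcal E$ and $p>0$, we have $\Rt[\E\,\hd_t^{\,p}]\le\phi(pb)$. If $b>a$, we also have $\Rt[\E\,\dd_t^{\,p}]\le\phi(pa)$.
\end{lemma}
\begin{proof}
Fix $v\in(0,a)$ and put $c:=1+a+b$. Take $\varepsilon>0$ with $2c\varepsilon<(a\wedge b)v$ and, if $b>a$, with $c\varepsilon<(b-a)v$. Let $\delta$ be given by Lemma~\ref{lem:N}. Choose $R$ such that the event
\[
\mathcal G:=\{|Y_t-vt|\le\varepsilon t+R\ \text{ for all }t\ge0\}
\]
has positive $\Q_v$-probability. On $\mathcal G$, as long as $\hat s\le\delta$ and $s\le1$, \eqref{eq:N} and~\eqref{eq:s} give
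\[
C^{-1}e^{-c\varepsilon t}\le e^{bvt}\,\frac{\hat s_t}{\hat s_0}\le Ce^{c\varepsilon t},\qquad
\big|e^{aY_t}s_t-s_0\big|\le C\hat s_0\int_0^te^{((a-b)v+c\varepsilon)t'}dt' ,
\]
with $C$ deterministic and independent of $X_0$. In particular,
\[
s_t+\hat s_t\le C(s_0+\hat s_0)e^{-((a\wedge b)v-2c\varepsilon)t}.
\]
If $s_0+\hat s_0$ is small enough, these estimates therefore hold for all $t$. If in addition $b>a$ and $\hat s_0/s_0$ is small enough, then $e^{aY_t}s_t\ge s_0/2$ for all $t$. These smallness conditions, the second imposed only when $b>a$, define an open set $\mathcal O$. Letting $L\to\infty$ shows that $\mathcal O$ satisfies the assumption of Lemma~\ref{lem:reach}.

Let $X_0\in\mathcal O$. On $\mathcal G$ we have $z_t\to1$. The stochastic integral in~\eqref{eq:girs} has a bounded integrand, so it is $o(t)$. Hence $t^{-1}\log Z_t\to-(a-v)^2/2$, $\Q_v$-almost surely on $\mathcal G$. By Fatou's lemma,
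\[
e^{\ell t}\,\E\,\hd_t^{\,p}\ge\E^{\Q_v}\big[\mathbf 1_{\mathcal G}\,e^{\ell t}Z_t\hd_t^{\,p}\big]\longrightarrow\infty
\qquad\text{if }\ \ell>pbv+\tfrac12(a-v)^2+pc\varepsilon .
\]
If $b>a$, the same holds for $\dd_t$, with $pav$ in place of $pbv$. Lemma~\ref{lem:reach}, the Markov property at time $t_0$ and Fatou's lemma extend the divergence to every $X_0\in\mathcal E$. Finally, let $\varepsilon\to0$ and use $\inf_{0<v<a}\{\zeta v+\frac12(a-v)^2\}=\phi(\zeta)$.
\end{proof}

\begin{theorem}\label{thm:moments}
Assume \textbf{H} and $\mu=0$, which covers all the feedbacks of~\cite{lam20}. There is $\lambda>0$ such that, for every $X_0\in\mathcal E$, we have $\lambda\le\Lambda\le a^2/2$ and
\[
\Gamma(p)=\min\big\{\Lambda,\ \phi\big(p\,(a\wedge b)\big)\big\}\qquad\text{for all }p>0 .
\]
\end{theorem}
\begin{proof}
Theorem~\ref{thm:mean} gives $\Lambda\ge\lambda$. The upper bound on $\Gamma(p)$ follows from $\Gamma(p)\le\Lambda$ and Lemma~\ref{lem:lower}. For the lower bound we use two bounded functions with bounded It\^o coefficients, so that Dynkin's formula applies to them.

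\emph{The filter.} Put $\hat\Gamma(p):=\Rt[\E\,\hd_t^{\,p}]$. Given $\varepsilon>0$, apply Lemma~\ref{lem:N} with $\varepsilon/(2p)$. By~\eqref{eq:Np}, there is $\delta'>0$ such that
\[
|\Lg N^p+\psi(pb)N^p|\le\varepsilon N^p+C\mathbf 1_{\{\bd\ge\delta'\}}\qquad\text{on }\mathcal E .
\]
Lemma~\ref{lem:ode} applies to $f(t)=\E N^p(\hat\rho_t)$ with any $\ell<\Lambda$. The rate $\Rt[f]=\hat\Gamma(p)$ does not depend on $\varepsilon$. Therefore
\begin{equation}\label{eq:alt1}
\hat\Gamma(p)\ge\Lambda\qquad\text{or}\qquad\hat\Gamma(p)=\psi(pb).
\end{equation}
For $p>2a/b$ we have $\psi(pb)<0\le\hat\Gamma(p)$. So the first case holds, and Lemma~\ref{lem:lower} gives $\Lambda\le a^2/2$. For $p\le a/b$, \eqref{eq:alt1} implies
\begin{equation}\label{eq:hatG}
\hat\Gamma(p)\ge\min\{\Lambda,\phi(pb)\}.
\end{equation}
This extends to all $p$, because $\hat\Gamma$ is nondecreasing and $\phi$ is constant on $[a,\infty)$.

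\emph{The coupled system.} Fix one function $N$ from Lemma~\ref{lem:N}, and put $H:=q+N^2\asymp\bd^2$ and $\varrho:=N/\sqrt H\le1$. From~\eqref{eq:q}, $|u|\le CN$ and $|x|\le2\sqrt q$, we get
\[
dH/H=O(\varrho)\,dt+\big(-2a+O(\varrho+q)\big)dW .
\]
Since $\frac12p(p-2)a^2=-\psi(pa)$, the function $U:=H^{p/2}$ satisfies $|\Lg U+\psi(pa)U|\le C(\varrho+q)U$. Where $\varrho$ is bounded away from zero, $U\le CN^p$. Hence, for each $\varepsilon>0$, there are $C,\delta'>0$ such that
\[
|\Lg U+\psi(pa)U|\le\varepsilon U+C\hd^{\,p}+C\mathbf 1_{\{\bd\ge\delta'\}} .
\]
By~\eqref{eq:hatG} and Lemma~\ref{lem:ode},
\begin{equation}\label{eq:alt2}
\Gamma(p)\ge\min\{\Lambda,\phi(pb)\}\qquad\text{or}\qquad\Gamma(p)=\psi(pa).
\end{equation}
The first case gives the required bound. So does the second if $p\le1$, because then $\psi(pa)=\phi(pa)$. Suppose that the first case fails at some $p>1$. Since $\Gamma$ is nondecreasing and $\phi$ is continuous, it also fails at some $p'\in(1,p)$. Then $\Gamma(p')=\psi(p'a)>\psi(pa)=\Gamma(p)$, which is impossible.
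\end{proof}

Small moments thus decay at a rate that does not depend on the feedback. The constant $\Lambda$ does depend on it.

\begin{proposition}\label{prop:weak}
Fix the actual and estimated parameters and $\varepsilon>0$. There is $\bar u>0$ such that $\Gamma(1)\le\Lambda\le\varepsilon$ for every $X_0\in\mathcal E$ and every feedback satisfying \textbf{H} and $\sup|u|\le\bar u$.
\end{proposition}
\begin{proof}
Let $\mathcal B:=\{z\le0,\ \hat z\le0\}$ and $T\ge1/a$. First take $u\equiv0$ and $X_0\in\mathcal B$. Then $s_t=s_0e^{-aY_t}$ and $\hat s_t=\hat s_0e^{-bY_t}$. The density~\eqref{eq:girs} for $v=0$ equals $e^{-a^2t/2}\big((1-q_0)e^{aY_t}+q_0e^{-aY_t}\big)$, since both solve $dZ=azZ\,dY$. The record thus has law $(1-q_0)\Q_a+q_0\Q_{-a}$, and $\Pb(Y_T\le-1)\ge q_0/2\ge\frac14$. On this event, $z_T\le-\tanh a$ and $\hat z_T\le-\tanh b$.

By Gronwall's inequality, the controlled and uncontrolled solutions driven by the same $W$ are at mean square distance at most $C_T\bar u^2$ at time $T$. For small $\bar u$, it follows that $\Pb(X_T\in\mathcal B)\ge\frac15$ for all $X_0\in\mathcal B$. Lemma~\ref{lem:reach} applies to $\{z<0,\hat z<0\}$. For any $X_0\in\mathcal E$, the Markov property therefore gives $\Pb(X_{t_0+nT}\in\mathcal B)\ge C^{-1}5^{-n}$. Since $\bd\ge1$ on $\mathcal B$, we get $\Lambda\le T^{-1}\log5$, and $T$ may be taken arbitrarily large.
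\end{proof}

\begin{remark}
The Lyapunov function $\sqrt{1-z}+\sqrt{1-\hat z}$ of~\cite{lam20} is comparable to $\bd$, so the heuristic proposed there reads $\Gamma(1)\ge\psi(b)$. By Proposition~\ref{prop:weak}, it fails for every $b<2a$ once the feedback is multiplied by a small enough constant. For $b\le a$, Theorem~\ref{thm:moments} shows that the reverse inequality always holds for these feedbacks.
\end{remark}

\subsection{A robust feedback with nearly optimal mean rate}

We now choose the filter and the feedback as follows, with a gain $g>0$:
\begin{equation}\label{eq:design}
\hat\omega=0,\qquad\hat\eta<1,\qquad\hat\rho_0=I/2,\qquad u(\hat\rho)=-g\,(\hat x+\hat z^-).
\end{equation}
Hypothesis \textbf{H} holds, with $A=\operatorname{diag}(-g-\hat\gamma,-\hat\gamma)$ and $\mu=0$. By~\eqref{eq:strat}, $\hat y\equiv0$ and
\[
d\hat x=\big[-(\hat\gamma+g\hat z)\hat x+g(\hat z^-)^2\big]dt-b\hat z\hat x\circ dY .
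\]
This equation is linear in $\hat x$ with a nonnegative source, so $\hat x\ge0$. The filter also remains mixed. We can thus write
\[
\hat\br=r\,n,\qquad n=(\sin\theta,0,\cos\theta),\qquad r=\tanh h\in[0,1),\qquad\theta\in[0,\pi].
\]
For $r>0$, we have
\begin{equation}\label{eq:polar}
\begin{aligned}
dr&=-\hat\gamma r\sin^2\theta\,dt+b(1-r^2)\cos\theta\circ dY,\\
d\theta&=(u-\hat\gamma\sin\theta\cos\theta)\,dt-\frac br\sin\theta\circ dY,
\end{aligned}
\end{equation}
and
\begin{equation}\label{eq:u}
u=-gr\big(\sin\theta+(\cos\theta)^-\big)\le-gr\theta/\pi .
\end{equation}
For $\kappa\in[0,1]$, put $m:=\br\cdot n$ and
\[
\Psi:=\cosh\kappa h-m\sinh\kappa h,\qquad\Xi:=\frac{r^3\theta^2}{1-r^2}.
\]
The function $\Psi$ is smooth also at $r=0$, because $\cosh\kappa h$ and $r^{-1}\sinh\kappa h$ are even analytic functions of $r$. The function $\Xi$ has a $\mathcal C^2$ extension to the open disc: extend $\theta^2$ smoothly from $[0,\pi]$ to the circle, and note that the numerator is homogeneous of degree three. The control rotates both Bloch vectors together. It therefore leaves $\Psi$ unchanged, whatever the gain, while it decreases $\Xi$.

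\begin{lemma}\label{lem:global}
Assume~\eqref{eq:design}. Let $\varepsilon>0$ and let $\mathcal P$ be a compact subset of $[0,\infty)\times(0,1]\times(0,\infty)$. There are $j\ge1$ and $g_0>0$ such that $\mathcal V:=\Psi(1+\Xi)^j$ satisfies
\[
\Lg\mathcal V\le\big(-\psi(\kappa b)+\varepsilon\big)\mathcal V,\qquad\bd\le6\mathcal V,
\]
for all $g\ge g_0$, $\kappa\in[0,1]$, $(\omega,\eta,M)\in\mathcal P$, $\rho\in\mathcal S_2$, $r\in[0,1)$ and $\theta\in[0,\pi]$.
\end{lemma}
\begin{proof}
In this proof, $C$ and the constants in $O(\cdot)$ depend only on $\mathcal P,\hat\eta,\hat M$. Put
\[
\xi:=\sinh h\,\sin\theta,\qquad\varpi:=\frac{\Xi}{1+\Xi},\qquad n':=(\cos\theta,0,-\sin\theta),\qquad m':=\br\cdot n' .
\]
From $\Psi=\frac12(1+m)e^{-\kappa h}+\frac12(1-m)e^{\kappa h}$ we get
\begin{equation}\label{eq:Psi}
\Psi\ge e^{-\kappa h},\qquad|\partial_h\Psi|\le\Psi,\qquad(1-m)e^{\kappa h}\le2\Psi,\qquad|m'|,|y|\le\sqrt{1-m^2}\le\Psi .
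\end{equation}
If $r\ge\frac12$, then $e^h\le3\sinh h$, and consequently
\begin{equation}\label{eq:xi}
e^h\sin\theta\le3\xi .
\end{equation}
In the same region $\xi^2\le2\Xi$, because $\Xi=r\theta^2\sinh^2h$.

\emph{Step 1: the function $\Psi$ for $r\ge\frac12$.} Since $h$ and $m$ are invariant under joint rotations, we may compute their differentials with $u=0$. By~\eqref{eq:polar}, both It\^o coefficients of $\theta$ are then $O(\sin\theta)$. We use
\[
x=m\sin\theta+m'\cos\theta,\qquad z=m\cos\theta-m'\sin\theta,
\]
\[
dm=n\cdot d\br+m'\,d\theta-\tfrac12m\,d\langle\theta\rangle+n'\cdot d\langle\br,\theta\rangle .
\]
By~\eqref{eq:ito}, $n\cdot d\br=-\sin\theta\,(\omega y+\frac M2x)\,dt+a(\cos\theta-zm)\,dW$, and the diffusion coefficient of $n'\cdot d\br$ is $-a(\sin\theta+zm')$. With~\eqref{eq:polar}, \eqref{eq:Psi} and~\eqref{eq:xi}, we obtain
\begin{align*}
dm&=O(\Psi\sin\theta+\sin^2\theta)\,dt+\big[a(1-m^2)\cos\theta+O(\Psi\sin\theta)\big]dW,\\
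dh&=\big[abm\cos^2\theta+O(\xi+\xi^2)\big]dt+b\cos\theta\,dW .
\end{align*}
In It\^o's formula for $\Psi(h,m)$, the explicit terms contribute the drift
\begin{multline*}
\cos^2\theta\,\Big[\kappa abm(\sinh\kappa h-m\cosh\kappa h)+\tfrac12\kappa^2b^2\Psi-\kappa ab(1-m^2)\cosh\kappa h\Big]\\
=-\psi(\kappa b)\Psi\cos^2\theta .
\end{multline*}
The error terms of $dm$ are multiplied by $O(e^{\kappa h})$. By~\eqref{eq:Psi} and~\eqref{eq:xi},
\[
e^{\kappa h}\Psi\sin\theta\le3\Psi\xi,\qquad e^{\kappa h}\sin^2\theta\le\Psi e^{2\kappa h}\sin^2\theta\le9\Psi\xi^2 .
\]
Also $\cos^2\theta=1+O(\xi^2)$ and $(1-m^2)e^{\kappa h}\le4\Psi$. Therefore
\begin{equation}\label{eq:dPsi}
d\Psi/\Psi=\big[-\psi(\kappa b)+O(\xi+\xi^2)\big]dt+O(1+\xi)\,dW .
\end{equation}

\emph{Step 2: the function $\mathcal V$ for $r\ge\frac12$.} By~\eqref{eq:polar},
\[
d\Xi=\Xi\big(-2\hat\gamma\xi^2+2u/\theta+f_0\big)dt+\Xi f_1\circ dY,
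\]
where quotients by $\theta$ are extended by continuity and
\[
f_0=-\hat\gamma\Big(3\sin^2\theta+2\cos\theta\,\frac{\sin\theta}\theta\Big),\qquad
f_1=\frac br\Big((3-r^2)\cos\theta-2\,\frac{\sin\theta}\theta\Big).
\]
These functions and the noise coefficients in~\eqref{eq:polar} are smooth on $[\frac12,1]\times[0,\pi]$. With~\eqref{eq:u}, we deduce that $\Lg\Xi\le\Xi(-2\hat\gamma\xi^2-g/\pi+C)$ and that the diffusion coefficient of $\Xi$ is $O(\Xi)$. Combining this with~\eqref{eq:dPsi}, we get
\[
\frac{\Lg\mathcal V}{\mathcal V}+\psi(\kappa b)\le C(\xi+\xi^2)+j\varpi\Big(-2\hat\gamma\xi^2-\frac g\pi+Cj+C\xi\Big).
\]
Since $\xi^2=\varpi\xi^2+\xi^2/(1+\Xi)\le\varpi(\xi^2+2)$, there is $C_\varepsilon$ such that $C(\xi+\xi^2)\le\varepsilon+C_\varepsilon\varpi(\xi^2+2)$. Fix $j\ge\max\{1,C_\varepsilon/\hat\gamma\}$, which is possible because $\hat\eta<1$. The right-hand side is then at most
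\[
\varepsilon+j\varpi\big(-\hat\gamma\xi^2+C\xi+2\hat\gamma+Cj-g/\pi\big).
\]
For large $g$ the bracket is negative for every $\xi$.

\emph{Step 3: the region $r\le\frac12$.} Let $\Lg_0$ be the generator for $u=0$. By~\eqref{eq:u},
\[
\frac{\Lg\mathcal V}{\mathcal V}+\psi(\kappa b)\le f-\frac{2gj}\pi\,r\varpi,\qquad f:=\frac{\Lg_0\mathcal V}{\mathcal V}+\psi(\kappa b).
\]
The function $f$ does not depend on $g$. It is continuous in the state, the parameters and $\kappa$, which range over a compact set.

We claim that $f=0$ where $r\varpi=0$, that is, where $\hat x=0$ and $\hat z\ge0$. The uncontrolled vector fields are tangent to $\{\hat x=0\}$, so only the restriction of $\mathcal V$ to this set matters. The restriction of $\Xi$ vanishes with its first two derivatives for $\hat z\ge0$. The restriction of $\Psi$ is $(1-q)\hat s^\kappa+q\hat s^{-\kappa}$. The computation~\eqref{eq:LV}, with $N=\hat s$ and $u=\beta=0$, gives $\Lg_0\Psi=-\psi(\kappa b)\Psi$ there, which proves the claim.

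Thus $r\varpi$ is bounded away from zero on the compact set $\{f\ge\varepsilon\}$, and the required inequality holds for large $g$.

\emph{Step 4: comparison with the distance.} If $r\le\frac12$, then $\mathcal V\ge e^{-h}\ge1/\sqrt3$ and $\bd\le2\sqrt2\le6\mathcal V$. Let $r\ge\frac12$. We have $1-r\le2e^{-2h}\le2\Psi^2$. We also have $1-m\le2\Psi^2$: use~\eqref{eq:Psi} if $m\ge0$, and $\Psi\ge1$ if $m<0$. Hence $1-z$ and $1-\hat z$ are both at most
\[
2\Psi^2+\Psi\theta+\tfrac12\theta^2\le\big(\sqrt2\,\Psi+\theta/\sqrt2\big)^2 .
\]
Moreover, $\theta=\sqrt{\Xi/r}/\sinh h\le3\sqrt2\,\Psi\sqrt\Xi$. Since $\dd^2\le1-z$ and $\hd^2\le1-\hat z$, we conclude that
$\bd\le\Psi(2\sqrt2+6\sqrt\Xi)\le6\Psi(1+\Xi)\le6\mathcal V$.
\end{proof}

\begin{theorem}\label{thm:design}
Consider the filter and the feedback~\eqref{eq:design}, with $\hat\eta<1$ and $\hat M>0$ fixed. Let $\varepsilon>0$ and let $\mathcal P$ be a compact set of actual parameters as in Lemma~\ref{lem:global}. There is $g_0>0$ such that, for all $g\ge g_0$, $(\omega,\eta,M)\in\mathcal P$, $\rho_0\in\mathcal S_2$ and $t\ge0$,
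\[
\E\,\bd_t\le6\,e^{-(\phi(a\wedge b)-\varepsilon)t}.
\]
If moreover $\hat\eta\hat M\ge\max_{\mathcal P}\eta M$, then
\begin{equation}\label{eq:optimal}
\E\,\bd_t\le6\,e^{-(\eta M/2-\varepsilon)t},\qquad\text{and}\qquad
\Gamma(p)=\psi(pa)\quad\text{for }0<p\le1-\sqrt{2\varepsilon}/a .
\end{equation}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:global} with $\kappa=(a\wedge b)/b$. This number enters the analysis only, not the controller. The process $e^{(\phi(a\wedge b)-\varepsilon)t}\mathcal V(X_t)$ is a nonnegative local supermartingale, and $\mathcal V(X_0)=1$. This proves the bounds on $\E\,\bd_t$. If $b\ge a$, then $\Lambda\ge\Gamma(1)\ge a^2/2-\varepsilon$. Since $\psi(pa)=a^2/2-(1-p)^2a^2/2$, the last claim follows from Theorem~\ref{thm:moments}.
\end{proof}

The rates in~\eqref{eq:optimal} should be compared with the following bound. It follows from \cite[Eq.~(6)]{liu}, and we include its short proof.

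\begin{proposition}\label{prop:limit}
For every bounded progressively measurable control $u_t$ in~\eqref{eq:ito} and every $p\in(0,1]$,
\begin{equation}\label{eq:limit}
\E\,\dd_t^{\,p}\ge(\det\rho_0)^{p/2}e^{-\psi(pa)t}.
\end{equation}
\end{proposition}
\begin{proof}
The It\^o form of the second equation in~\eqref{eq:q} is
\[
d\Delta=\big[2\gamma(x^2+y^2)-a^2(1-z^2)\Delta\big]dt-2az\Delta\,dW .
\]
Hence $\Delta_t\ge\Delta_0\exp\big(-2a\int_0^tz\,dW-a^2\int_0^t(1+z^2)dt'\big)$. For $p\le1$, this gives $\Delta_t^{p/2}\ge\Delta_0^{p/2}e^{-\psi(pa)t}\mathcal M_t$, where $\mathcal M$ is the exponential martingale of $-pa\int z\,dW$. Take expectations and use $\dd^2\ge q\ge\det\rho$.
\end{proof}

Thus, for mixed $\rho_0$, the mean rate in~\eqref{eq:optimal} is within $\varepsilon$ of the best possible, and the rates of the lower moments in~\eqref{eq:optimal} are exactly optimal. The comparison includes controllers that know $\rho_0$ and all the parameters.

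\section{Example}

We evaluate our formulas at the values used for the simulations of~\cite{lam20}, namely $\eta=0.3$, $M=1.3$, $\hat\eta=0.5$ and $\hat M=1.5$. Then $a^2=0.39$ and $b^2=0.75$, and the formula for $\nu_{\rm av}$ predicts a mean decay rate of at least $\psi(b)\approx0.166$.

For the feedback of~\cite{lam20}, Theorem~\ref{thm:moments} gives $\Gamma(1)=\Lambda\in(0,0.195]$. By Proposition~\ref{prop:weak}, this rate tends to zero with the amplitude of the feedback. With the same $\hat\eta,\hat M$ and a large gain, the design~\eqref{eq:design} guarantees any rate below $0.195$. These conclusions are unchanged for $\hat M=4$, where the condition $\hat\eta\hat M<4\eta M$ fails.

\section{Conclusion}

We have shown that the feedbacks of~\cite{lam20} stabilize the coupled spin-$\frac12$ system exponentially in mean, for every parameter mismatch, provided that the filter does not start at the target. The decay rates of all positive moments are determined by the two detection rates and the constant $\Lambda$. With the design~\eqref{eq:design}, a large gain and an overestimated detection rate, uncertainty over a compact set of parameters costs arbitrarily little in the mean rate. We have not computed $\Lambda$ for a given feedback, nor the smallest admissible gain $g_0$. Theorems~\ref{thm:mean} and~\ref{thm:moments} do not cover a nonzero linear part when $\hat\eta=1$. These questions, and the extension of the moment estimates to spin-$J$ systems, are left for future work.

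\end{document}
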